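# Minimax Regret of Online Optimization Under Adversarial Perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study online optimization over $T$ rounds when an adversary overwrites the player's stored distribution on $k$ of them. Losses have oscillation at most one, and the comparison class is a Kullback–Leibler ball of radius $r$. Donmez, Raginsky, and Singer proposed averaging the last two stored distributions. We introduce an algorithm that averages over the past and compensates for the averaging in its update. With an unbounded window, its expected regret is at most $\sqrt{rT/2}+2k$, for every perturbation pattern and without knowledge of $k$. In the worst case over decision sets, both constants are optimal when $r\to\infty$ and $r,k=o(T)$. For $r\ge\ln2$, we also determine, up to universal constants, the minimax regret of players that keep only their last $m$ records, at most $b$ of which may be perturbed. Its order changes abruptly at $b=m/2$. In particular, the earlier algorithm has worst-case regret $\Omega(\sqrt{kT})$ under every tuning.

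**Index Terms**—Adversarial perturbations, exponential weights, fault tolerance, minimax regret, online optimization.

## I. INTRODUCTION

We consider a repeated game among a player, Nature, and an adversary. On each of $T$ rounds, the player draws a decision at random and Nature reveals a loss function. On $k$ of the rounds, the adversary replaces what the player has computed. Later decisions are derived from the replaced state, so one perturbation can affect many rounds. Regret is measured against the distributions within Kullback–Leibler (KL) divergence $r$ of the player's initial distribution. In this introduction, every loss has oscillation at most one.

Donmez, Raginsky, and Singer [1] introduced this problem. Their Robust Weighted Average (RWA) Algorithm plays an average of its two latest intermediate distributions. Their main theorem [1, Theorem 2] bounds its regret by the unperturbed bound plus a charge for each perturbation. It assumes that perturbations are never consecutive and that the averaging is error-free.

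We determine the smallest possible charge and its dependence on what the player remembers.

1. We give an algorithm that averages its last $m$ intermediate distributions. For $m=\infty$, its regret is at most $\sqrt{rT/2}+2k$. Perturbations may be consecutive and may also change the decision, and $k$ need not be known. For nonconsecutive perturbations, a window $m\ge\max\{2,\sqrt{T/r}\}$ already gives $\sqrt{rT/2}+7k$ (Theorem 1 and Corollary 1).

2. If $r\to\infty$ and $r,k=o(T)$, then on a suitable decision set every strategy has regret at least $(1-o(1))(\sqrt{rT/2}+2k)$ (Theorem 2).

3. Suppose that the player keeps $m$ records of arbitrary content, and that at most $b$ of any $m$ consecutive rounds are perturbed. Let $r\ge\ln2$, and let $k\ge1$ be compatible with this spacing. With all parameters known, the minimax regret in the worst case over decision sets has order
$$
\min\left\{T,\ k+\sqrt{T\Big(r+\frac km\min\Big\{r,\ \ln\Big\lfloor\frac m{m-b}\Big\rfloor\Big\}\Big)}\right\}
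$$
(Theorem 3).

The last result shows that the improvement over [1] cannot be obtained by reanalyzing the RWA Algorithm. For $r\ge\ln2$ and $1\le k\le T/2$, that algorithm has worst-case regret $\Omega(\sqrt{kT})$ under every tuning (Corollary 3). For fixed $r$ and $k\asymp\sqrt T$, the new algorithm therefore reduces the regret from $\Omega(T^{3/4})$ to $O(T^{1/2})$.

### A. Related Work

The closest work is [1], from which we take the problem and the separation between intermediate and actual distributions. Both papers build on exponential weights [2], [3]. Fixed Share [4] and Mixing Past Posteriors [5] use mixing to keep weights from becoming too small, but the mixing changes the predictions even when no fault occurs. Our algorithm coincides with exponential weights in that case. Its recursive form is close to Soft-Bayes [6], a version of Prod [7] that writes the new weights as a convex combination of the old weights and a posterior.

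Additive $O(k)$ terms are known for outlying losses [8] and corrupted gradients [9]. Corrupted stochastic losses are studied in [10], [11]. In those works the data are corrupted and the learner's state is safe, whereas here the state itself is overwritten. Faulty memory has been studied for sorting and searching [12]. Memory–regret tradeoffs such as [13] limit the number of reliable bits, while we limit the age of unreliable records.

Several auxiliary ideas are classical. Majority voting against faults goes back to von Neumann [14]. Projecting weights onto a floor is due to Herbster and Warmuth [15], and shifted entropy appears in [16]. Our lower bound for finite windows uses indistinguishable executions, as in Byzantine agreement [17]. The quantity $\lfloor m/(m-b)\rfloor$ plays the role of the list size in list-decodable learning [18].

### B. Organization of the Paper

Section II describes the unperturbed game. Section III presents the perturbation framework and the algorithm. Section IV proves the main regret bound and its asymptotic consequences. Section V establishes the minimax results, and Section VI concludes. The lemmas are proved in the appendices.

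## II. PROBLEM SETUP AND PRELIMINARIES

Let $\mathcal X\subset\mathbb R^d$ be compact with diameter $D$, and let $\mathcal L$ be the class of $L$-Lipschitz functions on $\mathcal X$. Every $\ell\in\mathcal L$ satisfies $\max\ell-\min\ell\le B:=LD$, and we assume $B>0$. We write $\langle P,\ell\rangle=\int\ell\,dP$. Given an initial distribution $W_1$ and $r>0$, the comparison class is
$$
\mathcal P_r=\{P:\mathrm{KL}(P\|W_1)\le r\}.
$$

Nature fixes $\ell_1,\dots,\ell_T\in\mathcal L$ in advance. On round $t$, the player chooses $X_t$ and then observes $\ell_t$. The worst-case expected regret is
$$
R_T=\sup\ \mathbb E\sum_{t=1}^T\big(\ell_t(X_t)-\langle P,\ell_t\rangle\big),
$$
where the supremum is over the losses, over $P\in\mathcal P_r$, and over the adversaries under consideration. A strategy that does not know the horizon is *Hannan consistent* if $\limsup_T R_T/T\le0$.

The Weighted Average (WA) Algorithm with learning rate $\eta>0$ draws $X_t\sim W_t$ and sets $W_{t+1}=\lambda_tW_t$, where
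$$
\lambda_t(x)=\frac{e^{-\eta\ell_t(x)}}{\langle W_t,e^{-\eta\ell_t}\rangle}\ \ge\ \rho:=e^{-\eta B}.\tag{1}
$$
We use two standard inequalities. For any distributions $W_t$ and $P$, Hoeffding's lemma [2] gives
$$
\langle P,\ln\lambda_t\rangle\ge\eta\langle W_t-P,\ell_t\rangle-\eta^2B^2/8.\tag{2}
$$
For a positive function $h$ with $\ln h$ bounded, Jensen's inequality gives
$$
\langle P,\ln h\rangle\le\mathrm{KL}(P\|W_1)+\ln\langle W_1,h\rangle.\tag{3}
$$
Taking $h=\prod_t\lambda_t$ yields the classical bound for the unperturbed WA Algorithm:
$$
\sum_{t=1}^T\langle W_t-P,\ell_t\rangle\le\frac r\eta+\frac{\eta B^2T}8,\qquad P\in\mathcal P_r.\tag{4}
$$

## III. ONLINE OPTIMIZATION UNDER ADVERSARIAL PERTURBATIONS

In this section we specify what the player remembers and what the adversary may change. We then present the algorithm.

### A. Worst-Case Perturbation Framework

*Definition 1:* A *window-$m$ strategy*, $1\le m\le\infty$, writes one record $M_t$ per round, in a space of its choice. The records with $t\le0$ are fixed. On round $t$, the player reads $t$ and the window $(M_{t-m},\dots,M_{t-1})$, chooses $X_t$, observes $\ell_t$, and writes $M_t$. It may use fresh randomness, but carries nothing else between rounds.

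*Definition 2:* An *adversary* fixes a set $K\subset\{1,\dots,T\}$ with $|K|\le k$. On each round $t\in K$, it may replace $X_t$ by any decision and $M_t$ by any element of the record space. Its replacements may depend on the losses, on the history of play including the records, and on its own randomness. For finite $m$, the adversary is *$(m,b)$-spaced* if any $m$ consecutive integers contain at most $b$ elements of $K$. It is *nonconsecutive* if $K$ contains no two consecutive integers.

The player is not told $K$. A nonconsecutive adversary is $(m,\lceil m/2\rceil)$-spaced for every $m$.

*Remark 1:* The RWA Algorithm of [1] is a window-2 strategy whose records are its intermediate distributions. The adversary of [1] is nonconsecutive, leaves decisions alone, and fixes its replacements in advance. Our upper bounds allow every computation on a perturbed round to fail, including the averaging. Our lower bounds never alter a decision. When the player's records do not depend on its random draws, the replacements in our lower bounds can also be fixed in advance.

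### B. Randomized Compensated Weighted Average Algorithm

Fix $\eta>0$ and $2\le m\le\infty$, and let $\rho$ be as in (1). Define
$$
\pi_i=\frac{(1-i/m)\rho^i}{S}\quad(0\le i<m),\qquad S=\sum_{0\le i<m}(1-i/m)\rho^i,
$$
where $i/\infty=0$. The records are probability distributions $F_t$, called intermediate distributions.

**Algorithm 1: Compensated Weighted Average (CWA).** Set $F_t=W_1$ for $t\le0$. On round $t=1,2,\dots$:

1. Form $W_t=\sum_{0\le i<m}\pi_iF_{t-1-i}$ and draw $X_t\sim W_t$.
2. Observe $\ell_t$ and compute $\lambda_t$ from (1).
3. Write
$$
F_t=\frac1{\pi_0}\Big(\lambda_tW_t-\sum_{1\le i<m}\pi_iF_{t-i}\Big).\tag{5}
$$

The measure (5) has total mass one. It is nonnegative whatever distributions the window contains, because $\pi_i\le\rho\pi_{i-1}$ and hence
$$
\lambda_tW_t\ge\rho W_t\ge\sum_{1\le i<m}\pi_iF_{t-i}.
$$

We define $W_t$ by Step 1 and $\lambda_t$ by (1) on every round, perturbed or not. The subtraction in (5) cancels the effect of the next averaging step, so that
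$$
W_{t+1}=\lambda_tW_t\qquad\text{for every }t\notin K.\tag{6}
$$

*Remark 2:* For $m=\infty$, the algorithm reduces to
$$
F_t=\frac{\lambda_tW_t-\rho W_t}{1-\rho},\qquad W_{t+1}=\rho W_t+(1-\rho)F_t.\tag{7}
$$
Suppose that, as in [1], the averaging stage is error-free and only intermediate distributions are perturbed. Then (7) can be run with two stored distributions. The averaging stage retains its previous output, where that of [1] retains its previous input.

## IV. WORST-CASE EXPECTED REGRET ANALYSIS

By (6), unperturbed rounds are ordinary WA rounds. It remains to bound the weight that the perturbations can take from a point of $\mathcal X$.

For $1\le b<m<\infty$, put
$$
q=\frac{(m-b)(m-b+1)}{2m^2},\qquad\beta=\frac{2e}m\cdot\frac{\ln(1/q)}{1-q}.\tag{8}
$$
For $m=\infty$, put $\beta=0$. Let $w_t$ be the density, with respect to $W_1$, of the absolutely continuous part of $W_t$.

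*Lemma 1:* Let $m=\infty$ and the adversary be arbitrary, or let $m<\infty$ and the adversary be $(m,b)$-spaced with $1\le b<m$. On every run of the CWA Algorithm, $W_1$-almost everywhere,
$$
w_{T+1}\ge(\rho e^{-\beta})^{|K|}\prod_{t\in\{1,\dots,T\}\setminus K}\lambda_t.
$$

*Proof:* See Appendix B. ∎

We can now state the main theorem.

**Theorem 1:** Under the assumptions of Lemma 1, for every $\eta>0$, the CWA Algorithm satisfies
$$
R_T\le\frac r\eta+\frac{\eta B^2T}8+k\Big(2B+\frac\beta\eta\Big).\tag{9}
$$
Here $\beta=0$ if $m=\infty$. For nonconsecutive adversaries and $2\le m<\infty$, one may take $\beta\le14/m$.

*Remark 3:* The first two terms of (9) are the unperturbed bound (4). The charge $2B+\beta/\eta$ per perturbation depends on the horizon only through the choice of $\eta$. For $m=\infty$, it does not depend on $\eta$ either. For given $\eta$ and $m$, the algorithm uses neither $k$ nor $b$.

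*Proof:* Fix a run, and let $h$ be the right-hand side in Lemma 1. Then $\langle W_1,h\rangle\le\langle W_1,w_{T+1}\rangle\le1$. For $P\in\mathcal P_r$, inequality (3) gives
$$
\sum_{t\notin K}\langle P,\ln\lambda_t\rangle\le r+|K|(\eta B+\beta).
$$
Applying (2) to each term, we obtain
$$
\sum_{t\notin K}\langle W_t-P,\ell_t\rangle\le\frac r\eta+\frac{\eta B^2T}8+k\Big(B+\frac\beta\eta\Big).
$$
For $t\notin K$, the conditional expectation of $\ell_t(X_t)$ given the past is $\langle W_t,\ell_t\rangle$. Each round in $K$ contributes at most $B$ to the regret, whatever decision is played. Taking expectations proves (9).

For a nonconsecutive adversary, take $b=\lceil m/2\rceil$. Then $q>1/8$ for even $m$, and $q=(m^2-1)/(8m^2)\ge1/9$ for odd $m\ge3$. Since $\ln(1/q)/(1-q)$ decreases in $q$, we get $\beta\le(9e\ln9)/(4m)<14/m$. ∎

### A. Asymptotic Behavior of the Regret

We first tune the learning rate for a known horizon.

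*Corollary 1:* Under the assumptions of Lemma 1, the choice $\eta=B^{-1}\sqrt{8(r+\beta k)/T}$ gives
$$
R_T\le B\Big(\sqrt{(r+\beta k)T/2}+2k\Big).\tag{10}
$$
The choice $\eta=B^{-1}\sqrt{8r/T}$, which does not use $k$, gives
$$
R_T\le B\big(\sqrt{rT/2}+2k\big)\tag{11}
$$
for $m=\infty$ and arbitrary adversaries. For $2\le m<\infty$ and nonconsecutive adversaries, the same choice gives
$$
R_T\le B\Big(\sqrt{rT/2}+\Big(2+\frac5m\sqrt{T/r}\Big)k\Big).\tag{12}
$$

*Proof:* Substitute into (9), and use $14/\sqrt8<5$ for (12). ∎

The doubling trick removes the dependence on the horizon. On the period $[2^j,2^{j+1})$, run the CWA Algorithm with $m=\infty$ and $\eta=B^{-1}\sqrt{8r/2^j}$, reading every record from an earlier period as $W_1$.

*Corollary 2:* For every $T$, if at most $k_T$ of the first $T$ rounds are perturbed, this strategy satisfies
$$
R_T\le B\big((1+\sqrt2)\sqrt{rT}+2k_T\big).
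$$
It is therefore Hannan consistent whenever $k_T=o(T)$.

*Proof:* By (9), any initial part of period $j$ contributes at most $B\sqrt{r2^j/2}$, plus $2B$ for each perturbation in it. Sum over $0\le j\le\log_2T$. ∎

For $r\ge\ln2$, the condition $k_T=o(T)$ is necessary in general, by (14) below.

## V. MINIMAX REGRET

In this section we compare the preceding bounds with what any strategy can achieve. By scaling, we take $B=1$.

The lower bounds use the *$N$-point game*. Its decision set is the vertex set of a regular simplex with unit edges, labeled $1,\dots,N$, and $W_1$ is uniform. Every function into $[0,1]$ is then an admissible loss. Every point mass belongs to $\mathcal P_r$ when $\ln N\le r$. If Lebesgue densities are required, one can replace the vertices by small balls, at the cost of a factor arbitrarily close to one.

We say that the adversary *displays* $\tilde\ell_t$ if it substitutes the record that the player would have written after observing $\tilde\ell_t$. We draw the losses, the set $K$, and the comparator at random before play. A lower bound on the average regret then holds for some fixed realization.

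### A. Optimality of the Constants

**Theorem 2:** Let $r\to\infty$, $r=o(T)$, and $k=o(T)$ as $T\to\infty$. In the $\lfloor e^r\rfloor$-point game, every strategy, with any window, satisfies
$$
R_T\ge(1-o(1))\big(\sqrt{rT/2}+2k\big)
$$
against nonconsecutive adversaries. The $o(1)$ term does not depend on the strategy.

*Remark 4:* Thus (11) is asymptotically exact in this regime. So is (12) when $m/\sqrt{T/r}\to\infty$. The first term is the classical constant for expert advice [2]. The coefficient 2 arises because a perturbation both costs a round and leaves misleading evidence.

*Proof:* Let $N=\lfloor e^r\rfloor$, $p=\sqrt{k/T}$, $n=\lceil\sqrt{kT}\rceil$, and $T'=T-2n=(1-o(1))T$. Note that $k\le np\le k+1$. Draw independent values $\tilde\ell_t(i)$ as follows:

- Bernoulli$(p)$ for odd $t\le2n$;
- zero for even $t\le2n$;
- Bernoulli$(1/2)$ for $t>2n$.

Let $I$ minimize $\sum_{t>2n}\tilde\ell_t(i)$, with ties broken uniformly at random. It is uniform and independent of the first $2n$ rounds of $\tilde\ell$. Let $K$ consist of the first $k$ rounds $t\le2n$ with $\tilde\ell_t(I)=1$, or all such rounds if there are fewer. This set is nonconsecutive.

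The true loss is $\ell_t(x)=\mathbf 1\{x\ne I\}$ for $t\in K$, and $\ell_t=\tilde\ell_t$ otherwise. On $K$, the adversary displays $\tilde\ell_t$. The decisions are therefore distributed as in the unperturbed game on $\tilde\ell$. We compare the player with the point mass at $I$.

*The first $2n$ rounds.* The expected regret on $\tilde\ell$ is zero. On a round $t\in K$, the true regret exceeds the regret on $\tilde\ell$ by
$$
\mathbf 1\{X_t\ne I\}\big(2-\tilde\ell_t(X_t)\big).
$$
Conditionally on $t\in K$ and $X_t\ne I$, the value $\tilde\ell_t(X_t)$ has mean $p$. For odd $t\le2n$, we also have
$$
\Pr(t\in K,\ X_t=I)\le\Pr(\tilde\ell_t(I)=1,\ X_t=I)=p/N.
$$
Finally, $|K|$ is the minimum of $k$ and a Binomial$(n,p)$ variable. That variable has mean at least $k$ and variance at most $k+1$, so $\mathbb E|K|\ge k-\sqrt{k+1}$. These rounds thus contribute at least
$$
(2-p)\Big(k-\sqrt{k+1}-\frac{k+1}N\Big)=2k-o\big(k+\sqrt{rT}\big).
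$$

*The last $T'$ rounds.* Their contribution is $\mathbb E\max_iY_i$, where the variables $Y_i=T'/2-\sum_{t>2n}\tilde\ell_t(i)$ are independent. Since $r\to\infty$ and $r=o(T')$, the moderate deviation principle [19, Theorem 3.7.1] gives, for each fixed $a\in(0,1)$,
$$
\Pr\big(Y_1\ge a\sqrt{rT'/2}\big)=e^{-(a^2+o(1))r}.
$$
Hence $\max_iY_i\ge a\sqrt{rT'/2}$ with probability tending to one. The negative part of the maximum has expectation at most $\mathbb E|Y_1|\le\sqrt T/2$. Letting $a\uparrow1$ gives $\mathbb E\max_iY_i\ge(1-o(1))\sqrt{rT/2}$. Adding the two contributions completes the proof. ∎

### B. Minimax Regret With a Finite Window

Let
$$
V=\sup_{(\mathcal X,W_1)}\ \inf_{\text{window-}m\text{ strategies}}R_T,
$$
where $B=1$, the dimension is unrestricted, and the adversary is $(m,b)$-spaced with at most $k$ perturbations. Strategies may depend on all parameters. Put $\Lambda=\lfloor m/(m-b)\rfloor$, with $\Lambda=\infty$ when $b=m$. The symbol $\asymp$ denotes equality up to universal constant factors.

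We need two lemmas. The first gives upper bounds for very sparse and very dense perturbations.

*Lemma 2:* Let $m<\infty$.

(a) If $b<m/2$, then $V\le\sqrt{rT/2}+2k$.

(b) For every $b\le m$, we have $V\le\sqrt{T(1+4k/m)(r+\ln4)}+2k$.

*Proof:* See Appendix C. ∎

The second lemma shows that the adversary can repeatedly erase what the player has learned.

*Lemma 3:* Let $T\ge4$, $N\ge2$, and $\ln N\le r$. Let $n\ge0$ be an integer with $nm\le T/4$. If $n\ge1$, assume $N\le\Lambda$. In the $N$-point game, every window-$m$ strategy has regret at least
$$
\frac1{80}\min\Big\{T,\sqrt{(n+1)T\ln N}\Big\}
$$
against some $(m,b)$-spaced adversary with at most $nm$ perturbations. For $N=2$ and $m\ge2$, the same bound holds against a nonconsecutive adversary.

*Proof:* See Appendix D. ∎

**Theorem 3:** Let $r\ge\ln2$, $1\le b\le m<\infty$, and $k\ge1$. Suppose that some set of $k$ rounds in $\{1,\dots,T\}$ is $(m,b)$-spaced. Then
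$$
V\asymp\min\left\{T,\ k+\sqrt{T\Big(r+\frac km\min\{r,\ln\Lambda\}\Big)}\right\}.\tag{13}
$$

*Remark 5:* When $b<m/2$, the cost of perturbations is additive, even for $m=3$ and $b=1$. At $b=m/2$, a term $\sqrt{kT/m}$ appears. As $b$ approaches $m$, this term grows with $\ln\Lambda$ until it reaches $\sqrt{rkT/m}$. Whenever $\ln2\le\ln\Lambda\le r$, the CWA Algorithm attains the minimax order, although the infimum defining $V$ allows arbitrary records and arbitrary computation.

*Proof:* We begin with the upper bound. Clearly $V\le T$. There are three cases.

- If $\Lambda=1$, then $b<m/2$, and Lemma 2(a) applies.
- If $\ln2\le\ln\Lambda\le r$, then $q<1/2$ and $1/q\le2(\Lambda+1)^2\le\Lambda^5$. Hence $\beta\le20e(\ln\Lambda)/m$, and (10) applies.
- If $\ln\Lambda>r$, we use Lemma 2(b) together with $\ln4\le2r$.

For the lower bound, fix an admissible set $K$ of size $k$ in the two-point game, and draw $I$ uniformly. Let $\ell_t(x)=\mathbf 1\{x\ne I\}$ on $K$ and $\ell_t=0$ elsewhere. On $K$, the adversary displays the zero loss. The decisions are independent of $I$, so for every strategy and every window,
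$$
R_T\ge k/2.\tag{14}
$$

If $k>T/4$, this proves the lower bound in (13). Otherwise $T\ge4$, and we use Lemma 3. Note that $\ln\lfloor e^r\rfloor\ge r/2$. Taking $n=0$ and $N=\lfloor e^r\rfloor$ gives
$$
V\ge\tfrac1{80}\min\big\{T,\sqrt{rT/2}\big\}.
$$
If $\Lambda\ge2$, we also take $n=\lfloor k/m\rfloor$ and $N=\min\{\Lambda,\lfloor e^r\rfloor\}$, which gives
$$
V\ge\frac1{80}\min\left\{T,\sqrt{\frac{kT}{2m}\min\{r,\ln\Lambda\}}\right\}.
$$
The largest of these bounds and (14) is within a universal factor of the right-hand side of (13). ∎

We finally specialize to the adversaries of [1].

*Corollary 3:* Let $r\ge\ln2$, $2\le m<\infty$, and $1\le k\le T/2$. Against nonconsecutive adversaries, the minimax regret of window-$m$ strategies has order
$$
\min\Big\{T,\ k+\sqrt{T(r+k/m)}\Big\},
$$
and the CWA Algorithm attains it. In particular, the RWA Algorithm has regret $\Omega(\sqrt{kT})$ in the two-point game, for every choice of learning rates and averaging parameters.

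*Proof:* The upper bound is (10) with $\beta\le14/m$, together with $R_T\le T$. For the lower bound, repeat the proof of Theorem 3 with a nonconsecutive set $K$ in (14) and with $N=2$ in the last application of Lemma 3.

For $m=2$, both (14) and that last application take place in the two-point game. They give $\Omega(\sqrt{kT})$ when $k>T/4$ and when $k\le T/4$, respectively. By Remark 1, they apply to the RWA Algorithm with the adversary of [1]. ∎

## VI. CONCLUSION

Compensating for the averaging step lets exponential weights withstand arbitrary overwrites at a cost of $2B$ each, provided that the average extends over the whole past. Both constants in the resulting bound are asymptotically optimal when $r\to\infty$ and $r,k=o(T)$. For finite windows and $r\ge\ln2$, we found the minimax order for every window length and spacing. The exact constants for short windows, and the price of not knowing $k$ there, are not determined here.

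## APPENDIX A
## A RANDOM WALK LEMMA

Consider a random walk on $\mathbb Z$ whose steps are independent and uniform on $\{1,\dots,m\}$.

*Lemma A.1:* Let $1\le b<m$, and let $K\subset\mathbb Z$ be finite and $(m,b)$-spaced. Put $n(s)=|K\cap(s,\infty)|$. The probability $y_s$ that the walk started at $s$ avoids $K\cap(s,\infty)$ satisfies $y_s\ge e^{-\beta n(s)}$.

*Proof:* We prove the stronger inequality
$$
y_s\ge\exp\Big(-\frac\beta2\big(n(s)+n(s+m)\big)\Big)\tag{A.1}
$$
by downward induction on $s$. It is trivial when $n(s)=0$.

Let $\sigma\le s+2m$ be the first position of the walk beyond $s+m$. Let $E$ be the event that the walk avoids $K\cap(s,\sigma]$, and put $c=n(s)-n(s+2m)$. The strong Markov property and the induction hypothesis give
$$
y_s\ge\Pr(E)\exp\Big(-\frac\beta2\big(n(s+m)+n(s+2m)\big)\Big).
$$
It therefore suffices to show that $\Pr(E)\ge e^{-\beta c/2}$. We bound $\Pr(E)$ in two ways.

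First, let $u_j$ be the probability of visiting $s+j$. For $1\le j\le m$, we have $u_j=m^{-1}(1+1/m)^{j-1}\le e/m$. For $j>m$, $u_j$ is the average of the preceding $m$ values, so again $u_j\le e/m$. A union bound gives
$$
\Pr(E)\ge1-ec/m.\tag{A.2}
$$

Second, put $g=m-b$, and let $j_1>\dots>j_g$ be the $g$ largest integers in $(s,s+m]\setminus K$. The interval $(j_a,j_a+m]$ contains at least $g$ integers outside $K$. Exactly $a-1$ of them are at most $s+m$. Thus at least $g-a+1$ two-step paths through $j_a$ realize $E$, and
$$
\Pr(E)\ge\frac1{m^2}\sum_{a=1}^g(g-a+1)=q.\tag{A.3}
$$

Put $z=ec/(m(1-q))$, so that $e^{-\beta c/2}=q^z$. If $z\ge1$, then $q^z\le q$, and (A.3) applies. If $z\le1$, convexity gives $q^z\le1-z(1-q)=1-ec/m$, and (A.2) applies. ∎

## APPENDIX B
## PROOF OF LEMMA 1

Let $f_t$ be the density of the absolutely continuous part of $F_t$. Step 1 of Algorithm 1 and identity (6) pass to these densities outside a $W_1$-null set. We fix a point outside that set and omit it from the notation.

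If $m=\infty$, then $w_{t+1}=\rho w_t+(1-\rho)f_t\ge\rho w_t$ on every round. Together with (6) and $w_1=1$, this proves the claim.

Now let $m<\infty$. For $t\le0$, we have $f_t=w_{t+1}=1$, and we regard these rounds as unperturbed with $\lambda_t=1$. Define
$$
\phi_t=\rho^{-t}f_t,\qquad\omega_t=\sum_{i=0}^{m-1}\Big(1-\frac im\Big)\phi_{t-i}=S\rho^{-t}w_{t+1}.
$$
Direct subtraction gives
$$
\omega_t-\omega_{t-1}=\phi_t-\frac1m\sum_{i=1}^m\phi_{t-i}.
$$
Put $a_t=\lambda_t/\rho-1\ge0$ for $t\notin K$, and $a_t=0$ for $t\in K$. By (6), $\omega_t=(1+a_t)\omega_{t-1}$ for $t\notin K$. Hence
$$
\phi_t=\frac1m\sum_{i=1}^m\phi_{t-i}+a_t\omega_{t-1}\quad(t\notin K),\qquad\phi_t\ge0\quad(t\in K).\tag{B.1}
$$

Let $v(s,t)$ be the probability that the walk of Appendix A, started at $s$, visits $t$ and avoids $K\cap(s,t]$. Then $v(s,s)=1$, $v(s,t)=0$ for $t<s$, and
$$
v(s,t)=\mathbf 1\{t\notin K\}\,\frac1m\sum_{i=1}^mv(s,t-i)\qquad(t>s).
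$$
Fix $s_0\le0$. Induction on $t$ using (B.1) gives
$$
\phi_t\ge\sum_{s=s_0}^ta_s\omega_{s-1}v(s,t).
$$
Indeed, the right-hand side vanishes when $t<s_0$ or $t\in K$, and otherwise it satisfies the same recursion as $\phi_t$. Consequently,
$$
\omega_t\ge\sum_{s=s_0}^ta_s\omega_{s-1}\sum_{i=0}^{m-1}\Big(1-\frac im\Big)v(s,t-i).\tag{B.2}
$$

From position $t-i$, the next step passes beyond $t$ with probability $1-i/m$. Decomposing by the last position not exceeding $t$, we see that the inner sum in (B.2) is the probability that the walk from $s$ avoids $K\cap(s,t]$. Put $\kappa_t=|K\cap(-\infty,t]|$. By Lemma A.1, applied to $K\cap(s,t]$, the inner sum is at least $e^{-\beta(\kappa_t-\kappa_s)}$.

Let $\bar\omega_t=e^{\beta\kappa_t}\omega_t$. Since $\kappa_s\ge\kappa_{s-1}$, we obtain
$$
\bar\omega_t\ge\sum_{s=s_0}^ta_s\bar\omega_{s-1}.
$$
The terms with $s\le0$ telescope to $\omega_0-\omega_{s_0-1}=S-S\rho^{1-s_0}$. Letting $s_0\to-\infty$ gives
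$$
\bar\omega_t\ge S+\sum_{s=1}^ta_s\bar\omega_{s-1}\qquad(t\ge0).
$$
By induction, $\bar\omega_t\ge S\prod_{s=1}^t(1+a_s)$. At $t=T$, this reads
$$
w_{T+1}\ge e^{-\beta|K|}\rho^T\prod_{t\in\{1,\dots,T\}\setminus K}\frac{\lambda_t}\rho,
$$
which is the claim. ∎

## APPENDIX C
## PROOF OF LEMMA 2

In both constructions, a record consists of a state and a function in $\mathcal L$. Let $\tilde\ell_t$ be the function in record $t$, so that $\tilde\ell_t=\ell_t$ for $t\notin K$. If the player draws from $W_t^\circ$ on every unperturbed round, its regret against $P$ is at most
$$
\mathbb E\sum_{t=1}^T\langle W_t^\circ-P,\tilde\ell_t\rangle+2k.\tag{C.1}
$$
This holds because, on a perturbed round, the true regret and the corresponding summand both lie in $[-1,1]$.

**Part (a).** The player records its current distribution and $\ell_t$. The initial records are $(W_1,0)$. On round $t$, each record $j$ in the window yields a candidate: apply the WA updates for $\tilde\ell_j,\dots,\tilde\ell_{t-1}$ to the distribution stored in that record. The player adopts the strict-majority candidate, or $W_1$ if there is none.

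Let $W_t^\circ$ be the WA trajectory on $\tilde\ell$. By induction, every unperturbed record yields the candidate $W_t^\circ$. Such records form a strict majority, so the player adopts $W_t^\circ$. The claim follows from (4) and (C.1) with $\eta=\sqrt{8r/T}$.

**Part (b).** We first construct an update that has small regret from every starting state. All densities and integrals are with respect to $W_1$.

A state is a probability density $u\ge1/2$, and the corresponding decision density is $2u-1$. After loss $\ell$, the next state is
$$
u'=\max\{1/2,\ \zeta ue^{-\eta\ell}\},\tag{C.2}
$$
where $\zeta>0$ is chosen so that $\int u'=1$. Such a $\zeta$ exists by continuity.

Let $P\in\mathcal P_r$ have density $p$, and put $\bar p=(p+1)/2$. We can write $\ln(u'/u)=\ln\zeta-\eta\ell+\xi$, where $\xi\ge0$ is bounded and vanishes unless $u'=1/2$. Since $\bar p\ge1/2$, we have $\int(\bar p-u')\xi\ge0$. Therefore
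$$
\int\bar p\ln\frac{u'}u\ge\mathrm{KL}(u'\|u)+\eta\int(u'-u)\ell+\eta\int(u-\bar p)\ell.
$$
Let $\theta$ be the total variation distance between $u$ and $u'$. By Pinsker's inequality, the first two terms sum to at least $2\theta^2-\eta\theta\ge-\eta^2/8$. The last term is $\eta/2$ times the instantaneous regret of $2u-1$ against $P$.

Over consecutive updates, the left-hand sides telescope. Because the starting state is at least $1/2$, their sum is at most
$$
\ln2+\int\bar p\ln u_{\rm end}\le\ln2+\mathrm{KL}(\bar p\|1)\le\ln2+r/2.
$$
Thus the regret over $n$ rounds, from any starting state, is at most
$$
\frac{r+\ln4}\eta+\frac{\eta n}4.\tag{C.3}
$$

Now divide time into blocks of length $h=\lceil m/2\rceil$. Since $2h-1\le m$, every window contains the preceding block and the elapsed part of the current block.

Define a starting state $\sigma_j$ for block $j$ as follows. Set $\sigma_1=1$. To obtain $\sigma_{j+1}$, take the state stored in a strict majority of the records of block $j$, or the state 1 if there is none, and apply (C.2) along the recorded losses of block $j$. On a round $t$ of block $j$, the player computes $\sigma_j$, advances it along the losses recorded so far in that block, plays the resulting decision density, and records $(\sigma_j,\ell_t)$.

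If fewer than $h/2$ rounds of block $j$ are perturbed, the majority state is $\sigma_j$. The trajectory then continues into block $j+1$ without a break. There are thus at most $2k/h\le4k/m$ breaks. By (C.1) and (C.3),
$$
R_T\le\Big(1+\frac{4k}m\Big)\frac{r+\ln4}\eta+\frac{\eta T}4+2k.
$$
Optimizing $\eta$ proves the claim. ∎

## APPENDIX D
## PROOF OF LEMMA 3

Let $\tau=\lfloor(T-nm)/(n+1)\rfloor$. Since $n+1\le T/2$, we have $\tau\ge1$ and $T/4\le(n+1)\tau\le T$. Arrange $n+1$ *epochs* of length $\tau$, separated by $n$ *gaps* of length $m$. All losses outside the epochs are zero.

If $n\ge1$, partition the positions $\{1,\dots,m\}$ of a gap into classes $C_1,\dots,C_N$, each of size at least $m-b$. This is possible because $N\le\Lambda$. Empty classes are allowed when $b=m$. Let $K_i$ consist of the gap rounds whose positions lie outside $C_i$.

Then $|K_i|\le nm$. Any $m$ consecutive rounds contain each gap position at most once, so $K_i$ is $(m,b)$-spaced. For the nonconsecutive version, let $C_1$ and $C_2$ be the odd and even positions. Distinct gaps are separated by an epoch, so both $K_1$ and $K_2$ are then nonconsecutive.

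*Coupling $N$ copies of the player.* Put $\epsilon=\min\{1/2,\frac15\sqrt{(\ln N)/\tau}\}$. During epochs, copy $i$ receives independent Bernoulli losses, with mean $1/2-\epsilon$ at action $i$ and mean $1/2$ at the other actions. All copies use independent randomness.

On a gap round whose position lies in $C_j$, copy $j$ computes a record from its own window. That record is appended to the windows of all $N$ copies. After a gap, all copies therefore have the same window. They also have the same window at the start of the game.

The run of copy $i$ is a legal run against an adversary that perturbs only $K_i$: that adversary reads the player's records and simulates the other copies.

*Regret within an epoch.* Fix a round $t$ of an epoch, and let $P_i$ be the law of the decision of copy $i$. Let $Q$ be the law obtained from the same random starting window when all losses in the current epoch are fair coins. The starting window is common to all copies and independent of the current losses. Data processing therefore gives
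$$
\mathrm{KL}(P_i\|Q)\le\tau\,\mathrm{kl}(1/2-\epsilon,\,1/2)\le4\epsilon^2\tau\le0.16\ln N,
$$
where $\mathrm{kl}$ is the binary relative entropy.

Put $\alpha=N^{-1}\sum_iP_i(\{i\})$. Since $N^{-1}\sum_iQ(\{i\})=1/N$, data processing and convexity give
$$
\mathrm{kl}(\alpha,1/N)\le0.16\ln N.
$$
On the other hand, $\mathrm{kl}(3/4,1/2)>0.13>0.16\ln2$. For $N\ge3$,
$$
\mathrm{kl}(3/4,1/N)\ge0.75\ln N-0.57>0.16\ln N.
$$
Since $\mathrm{kl}(\cdot,1/N)$ increases on $[1/N,1]$, it follows that $\alpha\le3/4$.

The expected regret of copy $i$ against action $i$ on this round is $\epsilon(1-P_i(\{i\}))$. Its average over $i$ is at least $\epsilon/4$. Summing over all epoch rounds, some copy has expected regret at least
$$
\frac{\epsilon(n+1)\tau}4\ge\frac{\epsilon T}{16}\ge\frac1{80}\min\Big\{T,\sqrt{(n+1)T\ln N}\Big\}.
$$

Finally, fix a realization of all the loss sequences for which this lower bound holds. If the player's records do not depend on its random draws, all replacements are then determined in advance. ∎
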